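# The Cubic Cost of Learning Online from Polyhedral Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advice rules shrink the set of linear classifiers that a learner must consider. If the remaining classifiers shatter at most $V$ points with margin, a batch knowledge-based SVM needs about $V$ examples. The goal of this work is to determine how much of this saving an online learner can keep. We give a deterministic polynomial-time algorithm that, for any polyhedral advice, makes $O(V^3\log^3R)$ mistakes plus a constant times the hinge loss of the best classifier obeying the advice. Here $R$ bounds the norm of the classifier, and the number of features and rules plays no role. The exponent three is optimal unless NP has quasi-polynomial circuits, even for advice that can be learned with about $V$ mistakes given unlimited time. Without a time limit, the optimal exponent is two. Both lower bounds use only two rules.

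## 1 Introduction

We determine, up to logarithmic factors, the worst-case cost of using prior knowledge online rather than in batch. Knowledge-based support vector machines (KBSVMs) [10] accept rules such as

$$(\texttt{feature}_1\ge 2)\wedge(\texttt{feature}_2-\texttt{feature}_3\le 1)\Rightarrow(\texttt{class}=+1),$$

each of which labels a whole polyhedron. Kunapuli et al. [17] brought such advice to online learning with the Adviceptron. In their experiments it learned faster than advice-free methods and usually approached the accuracy of the batch KBSVM. Their loss bound does not explain this, since it contains the squared norm of the competing classifier however informative the rules are.

This leaves a basic question. *If advice makes batch learning easy, must it make online learning easy too?* For general hypothesis classes there is no such implication. VC dimension does not bound the number of mistakes [18], and an attainable mistake bound need not be attainable efficiently [6, 7].

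For polyhedral advice the answer is yes, at a polynomial price that we identify. Let the data lie in the unit ball. Let $V$ be the VC dimension, at margin one, of the classifiers of norm at most $R$ that obey the advice.

| Learner | Sufficient for all advice | Necessary for some advice |
|---|---|---|
| Batch, polynomial time | $\tilde O(V)$ examples | $\Omega(V)$ |
| Online, unlimited time | $O(V^2+V\log R)$ mistakes | $\Omega(V^2/\log R)$ |
| Online, polynomial time | $O(V^3\log^3R)$ mistakes | $\Omega(V^3/\log^2R)$ |

The first row follows from standard theory, and the other two are our results. The last entry assumes that SAT instances of length $T$ cannot be decided by circuits of size $T^{O(\log T)}$. Every other entry is unconditional. The lower bounds apply to randomized learners with arbitrary hypotheses.

Our algorithm makes closed-form updates and occasionally calls a batch KBSVM, whose answer reshapes the proximal term. The main tool for the lower bounds is a linear program that approximates the convex hull of the paths of any succinctly described tree. It can be written down even when the nodes of the tree are hard to find.

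We first fix notation. Vectors are bold, $\mathbf x'\mathbf w$ is the inner product, $\|\cdot\|$ is the Euclidean norm, and $B$ is its unit ball. We write $a_+=\max(a,0)$. All implied constants are absolute, except in running times that depend on a given learner.

## 2 Knowledge-Based SVMs

An advice set $(D_i,\mathbf d^i,z_i)$, $i=1,\dots,m$, with $z_i=\pm1$, asserts that

$$D_i\mathbf x\le\mathbf d^i\ \Rightarrow\ z_i\mathbf w'\mathbf x\ge1 .$$

The polyhedron is nonempty and, as in [10, 17], may be unbounded. By Farkas' theorem, the assertion holds if and only if some $\mathbf u^i$ satisfies

$$D_i'\mathbf u^i+z_i\mathbf w=0,\qquad-\mathbf d^{i\prime}\mathbf u^i\ge1,\qquad\mathbf u^i\ge0.\tag{1}$$

Given $R\ge2$, let $K$ be the set of $\mathbf w\in RB$ that obey all the advice. It is compact and convex, and we assume it is nonempty. Let $N$ be the length of the advice in bits.

Examples $(\mathbf x^t,y_t)$ lie in $B\times\{\pm1\}$. They are *realizable* if some $\mathbf w\in K$ has $y_t\mathbf w'\mathbf x^t\ge1$ for all $t$. We use two measures of what is left to learn.

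- The *batch dimension* $V$ is the largest number of points of $B$ all of whose labelings are realizable. It is the VC dimension of a partial concept class [1]. If it is zero, read $V=1$ in all bounds.
- The *optimal mistake bound* $M$ is the least number of mistakes that a deterministic online learner can guarantee on realizable sequences.

Clearly $V\le M$, and the perceptron gives $M\le R^2$. An online learner runs in *polynomial time* if each round takes time polynomial in the bit length of the advice, $R$ and the examples received so far.

The usual argument on a shattered set shows that batch learning to small constant error needs $\Omega(V)$ examples. The KBSVM nearly attains this.

**Proposition 1.** *With probability at least $1-\delta$ over $T\ge2$ i.i.d. examples, every $\mathbf w\in K$ with margin at least one on all of them has error $O((V\log^2T+\log(1/\delta))/T)$.*

The proof, a reduction to a known margin bound, is in the appendix.

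## 3 Proximal Algorithms with Advice

The algorithm passes through *stages* $j=1,2,\dots$. At stage $j$, a matrix $S_j\succeq I$ records the directions in which $K$ is known to be wide. Initially $S_1=I$. A stage consists of one or more *epochs*, each ending after $2000j^2$ mistakes.

### 3.1 Updating $\mathbf w$ Using a Fixed Matrix $S_j$

An epoch begins with $\mathbf w=0$ and $A=S_j$. The learner predicts $\operatorname{sign}(\mathbf w'\mathbf x^t)$ and is passive when correct.

**Update Rule 1.** *After a mistake, let $\mathbf g=y_t\mathbf x^t$. Let $s$ be the least power of two with $s\ge2$ and $s^2\ge\mathbf g'A\mathbf g$. Set*

$$\mathbf w\leftarrow\mathbf w+\frac{A\mathbf g}{8s}.$$

*Call the step* short *if $s=2$ and* long *otherwise. After a long step, also set*

$$A^{-1}\leftarrow A^{-1}+\frac{\mathbf g\mathbf g'}{96\,j\,s^2}.$$

The first formula is a proximal step in the norm defined by $A^{-1}$. The second shrinks a wide direction, as the ellipsoid method does.

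### 3.2 Updating $S_j$ Using the Advice

Let $\mathcal T$ be the set of rounds in which the finished epoch erred. We solve a batch KBSVM on these rounds:

$$\begin{aligned}\underset{\mathbf w,\,\mathbf u^i,\,\boldsymbol\xi\ge0}{\text{minimize}}\quad&\|\mathbf w\|^2\\ \text{subject to}\quad&\text{(1) for }i=1,\dots,m,\\&y_t\mathbf w'\mathbf x^t+\xi_t\ge1\quad(t\in\mathcal T),\qquad\textstyle\sum_{t\in\mathcal T}\xi_t\le j^2.\end{aligned}\tag{2}$$

**Update Rule 2.** *If (2) is infeasible or its value exceeds $R^2$, remain at stage $j$. Otherwise let $\mathbf r^j\in K$ be its solution. Choose the integer power of two $\lambda_j$ with $1\le\lambda_j\,\mathbf r^{j\prime}S_j^{-1}\mathbf r^j<2$, and move to stage $j+1$ with*

$$S_{j+1}=S_j+\lambda_j\mathbf r^j\mathbf r^{j\prime}.$$

Lemma 2 below shows that $\mathbf r^j\ne0$, so $\lambda_j$ exists. Each advance multiplies the determinant by a factor in $[2,3)$. Hence

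$$2^{j-1}\le\det S_j\le3^{j-1}.\tag{3}$$

**Algorithm 1**

1. **Input:** the advice and $R$. Set $j=1$ and $S_1=I$.
2. Set $\mathbf w=0$ and $A=S_j$.
3. Predict with $\mathbf w$, applying Update Rule 1 after each mistake, until this epoch has made $2000j^2$ mistakes.
4. Apply Update Rule 2 and return to line 2.

The algorithm is not given $V$ and never computes it.

## 4 Analysis

We begin with the geometric consequence of a small batch dimension.

**Lemma 1.** *Let $k=V+1$. There is a subspace $F$ of dimension less than $2k$ such that every point of $K$ is within distance $2k$ of $F$.*

*Proof.* We may assume that $K$ spans at least $2k$ dimensions. Choose $\mathbf w_1,\dots,\mathbf w_{2k}\in K$ spanning a parallelepiped of maximum volume. Let $F_i$ be the span of all but $\mathbf w_i$. By maximality, no point of $K$ is farther from $F_i$ than $\mathbf w_i$ is. So we are done unless $\operatorname{dist}(\mathbf w_i,F_i)>2k$ for every $i$.

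In that case there are $\mathbf a_i\in B$ orthogonal to $F_i$ with $\mathbf a_i'\mathbf w_i=2k$. Put $\mathbf x^i=(\mathbf a_{2i}-\mathbf a_{2i-1})/2$ for $i\le k$. Given labels $y_i$, select $\mathbf w_{2i}$ if $y_i=1$ and $\mathbf w_{2i-1}$ otherwise. The average $\mathbf w$ of the selected vectors lies in $K$ and satisfies $\mathbf w'\mathbf x^i=y_i$. Thus $V+1$ points are shattered, a contradiction. □

The learner does not know $F$. The next two lemmas show that each advance discovers a new wide direction of $K$, and that this cannot happen often. Lemmas 2–5 are proved in the appendix.

**Lemma 2.** *Suppose an epoch at stage $j$ finishes. Every $\mathbf w^*$ with $\sum_{t\in\mathcal T}(1-y_t\mathbf w^{*\prime}\mathbf x^t)_+\le j^2$ satisfies $\mathbf w^{*\prime}S_j^{-1}\mathbf w^*>j^2$.*

**Lemma 3.** *On any sequence of examples, the number $E$ of stage advances is $O(V\log R)$.*

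**Theorem 1.** *Algorithm 1 is deterministic and runs in polynomial time. For any advice and any sequence in $B\times\{\pm1\}$, let*

$$L=\min_{\mathbf w^*\in K}\sum_t(1-y_t\mathbf w^{*\prime}\mathbf x^t)_+ .$$

*The algorithm makes $O(V^3\log^3R+L)$ mistakes and solves (2) $O(V\log R+L)$ times.*

*Proof.* The epochs that advance the stage, together with the final unfinished epoch, contain at most $2000\sum_{j\le E+1}j^2=O(V^3\log^3R)$ mistakes. In any other epoch, at stage $j$, every member of $K$ has hinge loss greater than $j^2$. There are therefore at most $L$ such epochs, and they contain at most $2000L$ mistakes.

Rational convex quadratic programs can be solved exactly in polynomial time [15]. The coefficients of (2) involve only the advice, the examples and $j$, so each $\mathbf r^j$ has polynomial length. The scalars $\lambda_j$ and $s$ are powers of two with exponents $O(\log R)$ in absolute value. Hence $S_j$, then $A^{-1}$, then $\mathbf w$ are sums of polynomially many terms of polynomial length. □

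The mistake bound uses only that $K$ is a compact convex subset of $RB$. It therefore covers soft advice too. One adds slacks to (1), bounds their $\ell_1$ norm, and takes $K$ and $V$ for the softened constraints.

With unlimited time, one can do better by covering $K$.

**Lemma 4.** *Let $F$ be a subspace of dimension at most $k$, and let $r\ge2$ and $\rho\ge1$. Consider sequences on which some vector of $(F\cap rB)+C$ has margin at least $1/2$. A deterministic learner can guarantee*

1. *$O(k\log r+\rho^2)$ mistakes if $C=\rho B$;*
2. *$O(k\log r+\rho\sqrt{\log J}+\log J)$ mistakes if $C$ is the convex hull of at most $J$ points of $\rho B$, where $J\ge2$.*

Lemma 1 and the first part of Lemma 4 give the following.

**Theorem 2.** *For any advice, $M=O(V^2+V\log R)$.*

## 5 Lower Bounds

We now show that both exponents are optimal. The two hard families come from one construction.

### 5.1 Rules That Describe a Tree

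A *tree formula* consists of a 3-CNF formula on a variable set $I$, a chain $I_1\subseteq\dots\subseteq I_T=I$, and a *switch* variable $i_t\in I_t$ for each $t$.

A *node* of depth $t$ is an assignment $v\in\{0,1\}^{I_t}$ satisfying every clause whose variables all lie in $I_t$. Its parent is its restriction to $I_{t-1}$, and the root is the empty assignment. A node $v$ of depth $t\ge1$ is *active* if $v_{i_t}=1$.

Given vectors $\mathbf e_v$ for the non-root nodes, let $\mathbf p_v$ be the sum of $\mathbf e_u$ over the active nodes $u$ on the path to $v$, including $v$. In particular, $\mathbf p_{\rm root}=0$.

**Lemma 5.** *Let $k\ge\max(|I|,T,32)$ be a power of two. From a tree formula one can compute, in time $k^{O(\log k)}$, rational $P,G,\mathbf c$ with the following properties, where $Q=\{P\mathbf u:\mathbf u\ge0,\ G\mathbf u=\mathbf c\}$.*

1. *There are unit vectors $\mathbf e_v$, computable from $v$ within the same time bound, with $0\le\mathbf e_u'\mathbf e_v\le k^{-23}$ for $u\neq v$. Vectors of different depths are orthogonal.*
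2. *$Q$ contains $\mathbf p_v$ for every node $v$ of depth $T$.*
3. *Every point of $Q$ is within distance $1/k$ of $\operatorname{conv}\{\mathbf p_v:v\text{ a node}\}$.*

We always take the least admissible $k$. To express $Q$ as advice, split the features as $\mathbf x=(x_0,\mathbf x_1,\mathbf x_2)$, put $R=8T$, and give the two rules

$$\begin{aligned}(4Tx_0-\mathbf c'\mathbf x_2\ge1)\wedge(4P'\mathbf x_1+G'\mathbf x_2\ge0)&\Rightarrow(\texttt{class}=+1),\\(4Tx_0=1)\wedge(\mathbf x_1=0)&\Rightarrow(\texttt{class}=+1).\end{aligned}\tag{4}$$

**Lemma 6.** *For the advice (4), $K$ contains $\mathbf w_v=(4T,4\mathbf p_v,0)$ for every node $v$ of depth $T$. Every point of $K$ is within distance $1/4$ of*

$$[-8T,8T]\times\operatorname{conv}\{8\mathbf p_v\}\times\{0\}.$$

*Proof.* By (1), the first rule says that $\mathbf w=(4T\lambda,\,4P\mathbf u,\,G\mathbf u-\lambda\mathbf c)$ for some $\lambda\ge1$ and $\mathbf u\ge0$. The second says that the first coordinate is at least $4T$ and the last block is zero. So $K$ consists of the vectors $\lambda(4T,4\mathbf p,0)$ with $\lambda\ge1$, $\mathbf p\in Q$ and norm at most $8T$.

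The first claim holds because $\|\mathbf p_v\|\le\sqrt T$. For the second, use Lemma 5 together with $\lambda\le2$, $8/k\le1/4$ and $\mathbf p_{\rm root}=0$. □

If a node has active children $u^+$ and $u^-$, its *test point* is

$$\mathbf x=\big(0,\ (\mathbf e_{u^+}-\mathbf e_{u^-})/2,\ 0\big)\in B.$$

For a depth-$T$ descendant $v$ of $u^\pm$, we have

$$\pm\mathbf w_v'\mathbf x=2(1-\mathbf e_{u^+}'\mathbf e_{u^-})\ge1.\tag{5}$$

### 5.2 Learners with Unlimited Time

**Theorem 3.** *For every $T\ge2$ there are two rules with $N=T^{O(\log T)}$ and $R=8T$ such that $V=O(\sqrt{T\log T})$ and $M\ge T$. Every randomized learner makes at least $T/2$ expected mistakes on some realizable sequence.*

*Proof.* Take $I_t=\{0,\dots,t\}$, with a single clause forcing variable $0$ to be true. Use that variable as every switch. The nodes form a complete binary tree, and all non-root nodes are active.

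Starting at the root, present the current test point and move to the child indicated by its label. By (5), every choice of $T$ labels is realizable. Contradicting a deterministic learner forces $T$ mistakes. Uniformly random labels force $T/2$ in expectation from any learner.

To bound $V$, fix a shattered set of $V\le R^2$ points. Call a node $u$ *visible* if $|\mathbf e_u'\mathbf x_1|>1/(32T)$ for some point $\mathbf x$ of this set. If one point makes $J$ nodes visible, summing their vectors with suitable signs gives

$$\frac{J}{32T}\le\sqrt{J+J^2k^{-23}},$$

and so $J\le2048T^2$. There are thus $O(T^4)$ visible nodes.

Let $\bar{\mathbf p}_v$ be $\mathbf p_v$ with its invisible terms deleted. It is determined by the deepest visible node on the path, or is zero. Hence it takes only $O(T^4)$ values, each of norm at most $\sqrt T$.

Replacing $8\mathbf p_v$ by $8\bar{\mathbf p}_v$ changes its inner product with any of our points by at most $1/4$. By Lemma 6, every labeling of the set therefore has margin $1/2$ under some vector of $[-8T,8T]\times\operatorname{conv}\{8\bar{\mathbf p}_v\}\times\{0\}$. The learner of Lemma 4 makes $O(\sqrt{T\log T})$ mistakes on any such labeling, while an adversary can force $V$. □

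### 5.3 Learners with Polynomial Time

We next keep only one long active path and make that path hard to find. This lowers the batch dimension from about $T^{1/2}$ to about $T^{1/3}$ without helping an efficient learner.

**Theorem 4.** *Assume that SAT instances of length $T$ cannot be decided by circuits of size $T^{O(\log T)}$. Fix any polynomial-time online learner, possibly randomized. For infinitely many $T$, there are two rules with $N=T^{O(\log T)}$, $R=8T$ and*

$$V\le M=O(T^{1/3}\log^{2/3}T),$$

*and a realizable sequence of $T$ examples on which the learner makes more than $T/10$ expected mistakes.*

*In particular, for no $\varepsilon>0$ can a polynomial-time learner guarantee $V^{3-\varepsilon}\operatorname{polylog}(NR)$ mistakes, or even $M^{3-\varepsilon}\operatorname{polylog}(NR)$.*

*Proof.* Let $\mathcal U$ be the set of Boolean formulas of length at most $T$ bits that have exactly one satisfying assignment. Pad assignments with zeros to length $T$. Note that $|\mathcal U|<2^{T+1}$.

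*The advice.* Choose $C_1,\dots,C_T\in\mathcal U$, with solutions $\omega_t$, and $\gamma_1,\dots,\gamma_T\in\mathbb F_2^T$. Put $\beta_t=\langle\gamma_t,\omega_t\rangle\in\mathbb F_2$.

Level $t$ of the tree formula introduces a free bit $b_t$ and a switch. For $t\ge2$ it also introduces a string $\chi_{t-1}$, required to be a padded solution of $C_{t-1}$. The switch is required to be true exactly when $b_i=\langle\gamma_i,\chi_i\rangle$ for all $i<t$.

We express these requirements by a circuit, and then by clauses with one new variable per gate, placed at level $t$. The formula has size polynomial in $T$ and is built without knowing any $\omega_t$. The advice is (4).

Solutions and gate values are unique, so the nodes of depth $t$ correspond to the strings $(b_1,\dots,b_t)$. Such a node is active exactly when $b_i=\beta_i$ for all $i<t$. Let $v_t$ be the node $(\beta_1,\dots,\beta_t)$, and let $u_t$ be its sibling.

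*Few mistakes suffice.* Every $\mathbf p_v$ equals some $\mathbf p_{v_t}$ or $\mathbf p_{u_t}$, so there are at most $2T+1$ distinct path vectors. Let $\ell=\lceil T^{2/3}\log^{1/3}T\rceil$. Each path vector is some $\mathbf p_{v_{i\ell}}$ plus a sum of at most $\ell$ orthonormal vectors.

Let $F$ be spanned by the first coordinate axis and the vectors $(0,\mathbf p_{v_{i\ell}},0)$. By Lemma 6, we may apply Lemma 4 with $r=16T$, $\rho=8\sqrt\ell$ and $J=2T+1$. This gives

$$M=O\big((T/\ell+1)\log T+\sqrt{\ell\log T}\big)=O(T^{1/3}\log^{2/3}T).$$

*The examples.* Let $\mathbf x^t$ be the test point of $v_{t-1}$, with $u^+$ the child having $b_t=1$. Let $y_t=+1$ exactly when $\beta_t=1$. By (5), $\mathbf w_{v_T}$ realizes this sequence. Given the formulas and the $\gamma_i$, everything the learner sees before predicting $y_t$ can be computed from $\omega_1,\dots,\omega_{t-1}$.

*The reduction.* Suppose that for all large $T$ the learner makes at most $T/10$ expected mistakes on every such instance. Fix a nonempty $U\subseteq\mathcal U$. Draw the $C_t$ uniformly from $U$ and the $\gamma_t$ uniformly from $\mathbb F_2^T$, all independently. In some round $t$, the error probability is at most $1/10$.

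Fix the learner's coins and all choices other than $(C_t,\gamma_t)$ so that this remains true. Hard-wire them, along with $\omega_1,\dots,\omega_{t-1}$. Simulating the learner gives a circuit $\Pi(C,\gamma)$ of size $T^{O(\log T)}$. It outputs $\langle\gamma,\omega(C)\rangle$ with probability at least $9/10$, where $\omega(C)$ is the solution of $C$.

By Markov's inequality, for at least half of the $C\in U$ the error probability over $\gamma$ is at most $1/5$. Let $\gamma^{(i)}$ be $\gamma$ with bit $i$ flipped. For these $C$, the bit $\Pi(C,\gamma)\oplus\Pi(C,\gamma^{(i)})$ equals $\omega(C)_i$ with probability at least $3/5$.

Take a majority over $O(T)$ independent choices of $\gamma$. By the Chernoff and union bounds, one list of choices works for all these $C$ and all $i$. Thus a circuit of size $T^{O(\log T)}$ finds the solutions of half of $U$.

Apply this repeatedly to the formulas not yet solved. At most $T+1$ circuits solve all of $\mathcal U$. Checking their outputs gives a circuit that accepts all of $\mathcal U$ and rejects every unsatisfiable formula.

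Finally, Valiant and Vazirani [26] give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula of length $T$ uniquely satisfiable with probability $\Omega(1/T)$. Repeating it $O(T^2)$ times and fixing the coins gives SAT circuits of size $T^{O(\log T)}$, contrary to assumption.

For the last assertion, $\log(NR)=O(\log^2T)$, so either proposed bound would be $o(T)$. □

## 6 Conclusions and Related Work

Advice that leaves batch dimension $V$ can always be learned online with about $V^2$ mistakes, and in polynomial time with about $V^3$. Both exponents are optimal, the second under a worst-case complexity assumption. This gives a guarantee of the kind suggested by the experiments of Kunapuli et al. [17], and shows how far such a guarantee can go.

Tulabandhula and Rudin [25] prove batch generalization bounds under convex side knowledge. For online linear optimization, nearly optimal regularizers exist for all symmetric convex sets [24], and Gatmiry et al. [11] compute them in time exponential in the dimension. For $\ell_p$ balls, Bullins et al. [8] use the sequential fat-shattering dimension to obtain nearly optimal convex optimization rates, which Martínez-Rubio and Guzmán [20] attain efficiently. Our bounds concern arbitrary polyhedral constraints and are stated in terms of their batch dimension.

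For general classes accessed through a batch solver, the number of mistakes can be exponential in the Littlestone dimension [2, 14]. The closest hardness results are those of Blum [7], from one-way functions, and Blanc et al. [6], from NP-hardness and encoded certificates. Both design Boolean concept classes for the purpose. In Theorem 4 the hypotheses are linear, the constraints are explicit and convex, and the lower bound is matched by an algorithm for all advice.

Several ingredients are borrowed.

- The maximum-volume choice in Lemma 1 is Auerbach's, and determinant doubling is used for barycentric spanners [3]. Update Rule 1 is related to the second-order perceptron [9].
- Lemma 5 uses multilinear extensions [4] and Sherali–Adams local distributions [23]. Propagating conditional correctness through local constraints is an idea from no-signaling proofs [13]. Polytopes of prover strategies appear in [5]. What we need beyond these is a Euclidean approximation of the entire polytope.
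- The reduction uses the easy case of Goldreich–Levin decoding [12] and a hard-wiring argument in the style of [16]. Hidden chains of vertices also appear in oracle lower bounds [27].

Some questions remain. Our hard advice has quasi-polynomial length, and a polynomial-size version of Lemma 5 would weaken the assumption to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The rules (4) describe unbounded regions, and we do not know the exponents for short advice confined to the data ball. The logarithmic gaps are also open.

## Appendix

### Proof of Proposition 1

Clip the functions $\mathbf x\mapsto\mathbf w'\mathbf x$, $\mathbf w\in K$, to $[-1,1]$. Let $d$ be the fat-shattering dimension of this class at scale $c=1/32$. The margin bound of [22] says that, with probability $1-\delta$, every function in the class with sample margin at least $1/2$ has error $O(((d+1)\log^2T+\log(1/\delta))/T)$. It suffices to show that $d<g(V+1)$, where $g=8/c^2$.

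Suppose $g(V+1)$ points $\mathbf x^i$ are shattered at scale $c$ about thresholds $\theta_i$. Then $|\theta_i|\le1$, and the unclipped functions shatter them too. Split the points into groups of size $g$. By averaging, each group has signs $\epsilon_i$ with

$$\Big\|\sum\epsilon_i\mathbf x^i\Big\|^2+\Big(\sum\epsilon_i\theta_i\Big)^2\le2g.$$

Replace the group by the point $\sum\epsilon_i\mathbf x^i/\sqrt{2g}\in B$. The pattern $(y\epsilon_i)_i$ gives this point the label $y$ with margin at least $(cg-\sqrt{2g})/\sqrt{2g}=1$. Patterns can be chosen independently across groups, so $V+1$ points are shattered, a contradiction. □

### Proof of Lemma 2

Put $\alpha=1/(96j)$, and at each mistake put $\theta=\mathbf g'A\mathbf g/s^2\le1$.

We first count the long steps. In a long step $\mathbf g'A\mathbf g>\max(4,s^2/4)$, so $\theta>1/4$ and $1/s^2<\theta/4$. The step increases $\ln\det A^{-1}$ by $\ln(1+\alpha\theta)\ge3\alpha\theta/4$. On the other hand, $A^{-1}\preceq I+\alpha\sum\mathbf g\mathbf g'/s^2$, with sums taken over long steps. Using $\ln\det(I+Z)\le\operatorname{tr}Z$ for $Z\succeq0$, we get

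$$-\ln\det S_j+\frac{3\alpha}4\sum\theta\ \le\ \ln\det A^{-1}\ \le\ \frac\alpha4\sum\theta .$$

By (3), the number of long steps is at most $8\alpha^{-1}\ln\det S_j\le960j^2$.

Now suppose that $\mathbf w^*$ has hinge loss at most $j^2$ on $\mathcal T$ and that $\mathbf w^{*\prime}S_j^{-1}\mathbf w^*\le j^2$. Consider

$$\Psi=(\mathbf w^*-\mathbf w)'A^{-1}(\mathbf w^*-\mathbf w),$$

which starts at most $j^2$. At a mistake, let $\zeta=\mathbf g'(\mathbf w^*-\mathbf w)/s$ and $\ell=(1-\mathbf g'\mathbf w^*)_+$. Cauchy–Schwarz gives $|\zeta|\le\sqrt\Psi$, and $\mathbf g'\mathbf w\le0$ gives $\zeta\ge(1-\ell)/s$. Expanding the update,

$$\Delta\Psi\le-\frac\zeta4+\frac\theta{64}+\alpha\Big(\zeta-\frac\theta8\Big)^2 .$$

If $\Psi\le36j^2$, the last term is at most $2\alpha\zeta^2+\alpha/32\le|\zeta|/8+1/64$. Hence

$$\Delta\Psi\le\frac{|\zeta|-2\zeta}8+\frac1{32}\le\frac{3\ell-1}{8s}+\frac1{32}.$$

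This is at most $\ell-1/32$ for a short step and at most $\ell+1/32$ for a long one. By induction, $\Psi\le j^2+j^2+960j^2/32=32j^2$ throughout, so the estimate applies at every step.

A finished epoch has at least $1040j^2$ short steps. It therefore ends with $\Psi\le2j^2-80j^2/32<0$, which is impossible. □

### Proof of Lemma 3

Lemma 2 gives $\lambda_j<2/j^2$. Take $k$ and $F$ from Lemma 1. Let $F_1$ be the span of $F$ and the $\mathbf r^j$ with $j\le k$, so $\dim F_1\le3k$. Write

$$S_{E+1}=I+\sum_{j\le E}\lambda_j\mathbf r^j\mathbf r^{j\prime}$$

in an orthonormal basis adapted to $F_1\oplus F_1^\perp$. The diagonal entries on $F_1$ are at most $1+4R^2$. Those on $F_1^\perp$ exceed one by a total of at most $\sum_{j>k}(2/j^2)(2k)^2\le8k$. By (3) and Hadamard's inequality,

$$E\ln2\le\ln\det S_{E+1}\le3k\ln(1+4R^2)+8k.\qquad\square$$

### Proof of Lemma 4

Scaling by two reduces to margin one. Each perceptron update decreases the squared distance to a margin-one vector by at least one. So a perceptron started within distance $\Delta$ of such a vector makes at most $\Delta^2$ mistakes.

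Run a perceptron from every point of a $\Delta$-cover $Z$ of the comparison set. Weighted majority [19] makes $O(m_0+\log|Z|)$ mistakes when its best expert makes $m_0$. Here this is $O(\Delta^2+\log|Z|)$.

The set $F\cap rB$ has a $1$-cover of size at most $(3r)^k$. Taking $\Delta=1+\rho$ proves the first part.

For the second we use Maurey's argument [21]. Sample $i$ of the given points independently according to a convex combination. Their average has mean squared distance at most $\rho^2/i$ from that combination. This gives a cover with $\Delta=1+\rho/\sqrt i$ and $|Z|\le(3r)^kJ^i$. Take $i=\lceil\rho/\sqrt{\log J}\rceil$. □

### Proof of Lemma 5

Write $k=2^h$. Put $q=k^{24}$, $\eta=k^{-10}$ and $\kappa=k^{-6}$. Let $\mathbb F$ be the field with $q$ elements, and identify $I$ with a subset of $\{0,1\}^h\subseteq\mathbb F^h$.

**The vectors.** For $v\in\{0,1\}^{I_t}$, let $f_v$ be the multilinear polynomial equal to $v_i$ at $i\in I_t$ and to zero elsewhere on $\{0,1\}^h$. Coordinates are indexed by $(t,z,a)\in\{1,\dots,T\}\times\mathbb F^h\times\mathbb F$. For $v$ of depth $t$, the vector $\mathbf e_v$ equals $q^{-h/2}$ at each $(t,z,f_v(z))$ and is zero elsewhere. Distinct multilinear polynomials agree on at most a fraction $h/q\le k^{-23}$ of $\mathbb F^h$. This proves part 1.

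**The linear program.** A *question* is a variable $i\in I$ or a pair $(t,z)$. We identify $(t,i)$ with $i$ when $i\in I_t$. Answers lie in $\mathbb F$ and are written $X(i)$ and $X_t(z)$.

A *small view* is a set of at most four questions. An assignment of answers to it is *legal* if it satisfies each of the following conditions whose questions all belong to the view:

- $X(i)\in\{0,1\}$ for $i\in I$;
- each clause of the formula;
- $X_t(z)=0$ for $z\in\{0,1\}^h\setminus I_t$;
- $X_t(z)=(1-z_j)X_t(z^{j\to0})+z_jX_t(z^{j\to1})$, where $z^{j\to b}$ is $z$ with coordinate $j$ replaced by $b$.

A *line view* is a set $\{(t,z):z\in\ell\}$ for a line $\ell\subseteq\mathbb F^h$. Its legal assignments are the polynomials of degree at most $h$ along $\ell$.

The vector $\mathbf u$ lists a probability distribution on the legal assignments of each view. The equations $G\mathbf u=\mathbf c$ normalize these distributions. They also require that whenever a small view is contained in another view, its distribution is the corresponding marginal. There are $q^{O(h)}=k^{O(\log k)}$ variables and equations, and they can be listed in that time.

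We may now write $\Pr$ for events involving at most four questions. Every union bound below takes place within one small view. Define $\mathbf p=P\mathbf u$ by

$$p_{t,z,a}=q^{-h/2}\Pr[X_t(z)=a,\ X(i_t)=1].$$

A node $v$ of depth $T$ gives the deterministic legal answers $X_t=f_{v|I_t}$, whose image is $\mathbf p_v$. This proves part 2. For part 3, fix any feasible $\mathbf u$.

**Step 1: one answer almost determines an assignment.** For a triple $(t,z,a)$, consider the event $\mathcal E=[X_t(z)=a]$. Define $\sigma(\mathcal E)\in\{0,1\}^{I_t}$ by letting $\sigma_i$ maximize $\Pr[\mathcal E,X(i)=\sigma_i]$, with ties broken in a fixed way. Put

$$\delta(\mathcal E)=\delta(t,z,a)=\sum_{i\in I_t}\Pr[\mathcal E,\ X(i)\ne\sigma_i].$$

Fix $i\in I_t$ and a line $\ell$ through $i$. Draw two independent assignments from the distribution of this line view. If they differ at $i$, they agree in at most $h$ places. Therefore

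$$\sum_{z\in\ell\setminus\{i\}}\sum_a2\Pr[X_t(z)=a,X(i)=0]\,\Pr[X_t(z)=a,X(i)=1]\le h.$$

Each product is at least the square of its smaller factor, and at $z=i$ the smaller factor is zero. At most $2q^{h-1}$ lines pass through $i$, and they cover $\mathbb F^h$. Summing over them, and applying Cauchy–Schwarz over $i$, gives

$$\mathbb E_z\sum_a\delta(t,z,a)^2\le k^2h/q\le\eta^2$$

for uniform $z$. Consequently,

$$\mathbb E_z\max_a\delta(t,z,a)\le\eta.\tag{6}$$

For each $t$, fix a point $z^t$ with $\delta(t,z^t,a)\le\eta$ for all $a$.

**Step 2: the assignment predicts the other answers.** Let $\mathcal E=[X_t(z)=a]$ and $\sigma=\sigma(\mathcal E)$. If $\sigma$ violates a clause on $I_t$, every legal assignment to that clause's variables disagrees with $\sigma$ somewhere. Hence

$$\Pr[\mathcal E]>\delta(\mathcal E)\ \Rightarrow\ \sigma\text{ is a node}.\tag{7}$$

We also claim that for all $\tau\le t$ and $y\in\mathbb F^h$,

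$$\Pr[\mathcal E,\ X_\tau(y)\ne f_{\sigma|I_\tau}(y)]\le\delta(\mathcal E).\tag{8}$$

Call the left side $\psi(y)$. The fourth legality condition gives $\psi(y)\le\psi(y^{j\to0})+\psi(y^{j\to1})$. Applying this for $j=1,\dots,h$ gives $\psi(y)\le\sum_{i\in\{0,1\}^h}\psi(i)$. The terms with $i\notin I_\tau$ vanish, and the others are terms of $\delta(\mathcal E)$. This proves (8).

**Step 3: constructing a distribution on paths.** For a node $v$ of depth $t\ge1$, let $\mathcal E_v=[X_t(z^t)=f_v(z^t)]$. Put $\pi(v)=\Pr[\mathcal E_v]$ if $\sigma(\mathcal E_v)=v$, and $\pi(v)=0$ otherwise. Nodes of equal depth with $\pi>0$ have disjoint events, so their $\pi$-values sum to at most one.

Let $u$ be a child of a non-root node $v$, with $\pi(u)>\kappa$. By (8),

$$\Pr[\mathcal E_u,\mathcal E_v]\ge\pi(u)-\eta>2\eta.$$

If $\sigma(\mathcal E_v)$ differed from $v$ at a variable $i$, then $X(i)$ would have to disagree with $u$ or with $\sigma(\mathcal E_v)$. This would give $\Pr[\mathcal E_u,\mathcal E_v]\le2\eta$. Hence $\sigma(\mathcal E_v)=v$. Summing over such children,

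$$\pi(v)\ge\sum_{u\text{ child of }v}(\pi(u)-\kappa)_+.\tag{9}$$

Set $\phi(\text{root})=1$, and $\phi(v)=(\pi(v)-\kappa t)_+$ at depth $t\ge1$. If some child of such a $v$ has $\phi(u)>0$, then (9) gives $\pi(v)\ge\kappa t+\sum_u\phi(u)$. So $\phi(v)\ge\sum_u\phi(u)$ at every node, including the root.

The numbers $\phi(v)-\sum_u\phi(u)$ are therefore nonnegative and sum to one. The corresponding convex combination of the $\mathbf p_v$ is

$$\hat{\mathbf p}=\sum_{v\text{ active}}\phi(v)\,\mathbf e_v .$$

**Step 4: bounding $\|\mathbf p-\hat{\mathbf p}\|$.** Fix $t$, and let $H$ be the set of depth-$t$ nodes with $\pi(v)>\kappa$. Then $|H|\le1/\kappa$, and $\phi$ vanishes on the other nodes of this depth.

Call $a\in\mathbb F$ *light* if $\Pr[X_t(z^t)=a]\le\kappa$. If $a$ is not light, (7) shows that its assignment $\sigma$ is a node $v$, and (8) at $y=z^t$ shows that $f_v(z^t)=a$. So the values that are not light are exactly the $f_v(z^t)$ with $v\in H$.

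Split block $t$ of $\mathbf p$ according to the value of $X_t(z^t)$. It becomes $\sum_{v\in H}\mathbf p^{(v)}+\mathbf p^{\rm light}$, where

$$\begin{aligned}p^{(v)}_{z,b}&=q^{-h/2}\Pr[\mathcal E_v,\ X_t(z)=b,\ X(i_t)=1],\\p^{\rm light}_{z,b}&=q^{-h/2}\Pr[X_t(z^t)\text{ light},\ X_t(z)=b,\ X(i_t)=1].\end{aligned}$$

There are three errors to bound.

First, fix $v\in H$ and $z$. Jointly with $\mathcal E_v$, each of the events $X_t(z)\ne f_v(z)$ and $X(i_t)\ne v_{i_t}$ has probability at most $\eta$. So the probabilities defining $p^{(v)}_{z,b}$ differ from $\pi(v)v_{i_t}\mathbf 1[b=f_v(z)]$ by at most $3\eta$ in total over $b$. Hence

$$\|\mathbf p^{(v)}-\pi(v)v_{i_t}\mathbf e_v\|\le3\eta,$$

and these errors sum to at most $3\eta/\kappa$.

Second, the differences $\pi(v)-\phi(v)$ lie in $[0,\kappa T]$ and sum to at most one. By part 1,

$$\Big\|\sum_{v\in H}(\pi(v)-\phi(v))\,v_{i_t}\mathbf e_v\Big\|^2\le\kappa T+k^{-23}.$$

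Third, apply (8) to $\mathcal E=[X_t(z)=b]$ at $y=z^t$. Apart from probability $\delta(t,z,b)$, this event forces a single value of $X_t(z^t)$. If that value is light, it has probability at most $\kappa$. So the probability defining $p^{\rm light}_{z,b}$ is at most $\kappa+\delta(t,z,b)$. For each $z$ these probabilities sum over $b$ to at most one, and (6) gives

$$\|\mathbf p^{\rm light}\|^2\le\kappa+\eta.$$

Thus block $t$ of $\mathbf p-\hat{\mathbf p}$ has norm at most

$$3k^{-4}+\sqrt{2k^{-5}}+\sqrt{2k^{-6}}\le3k^{-5/2}.$$

There are $T\le k$ orthogonal blocks, so $\|\mathbf p-\hat{\mathbf p}\|\le3k^{-2}\le1/k$. □
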